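# MAXIMUM LIKELIHOOD ESTIMATION OF DISCRETE CONTROL PROCESSES WITHOUT CONDITIONAL INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

Structural inference for sequences of discrete decisions rests on the theory of Rust (1985). An agent who sees a state $(x_t,\epsilon_t)$ chooses an action $i_t$ to maximize expected discounted utility, and a statistician who sees only $(x_t,i_t)$ estimates the parameter $\theta\in\mathbb R^K$ of the agent's problem. Rust derived the choice probabilities, showed that they are smooth in $\theta$, and proved that the maximum likelihood estimator is asymptotically normal (his Theorems 3, 11 and 12). Two restrictions carry the argument. The unobservable $\epsilon_t$ enters utility additively, and it satisfies *conditional independence*, his assumption (A6): given $(x_t,i_t)$, it has no influence on the future.

The bus engine problem shows what is excluded. Suppose the manager knows the current price of parts, the statistician does not, and the price is autocorrelated. The expected value function then depends on $\epsilon_t$, and the boundary between keeping and replacing an engine is the zero set of an unknown function. As $\theta$ moves, pieces of that boundary can appear, merge or vanish. The likelihood need not be differentiable when this happens, and each such singularity feeds back into the solution through Bellman's equation.

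In this paper we remove both restrictions. The observed state takes finitely many values, while utility and the law of $(x_{t+1},\epsilon_{t+1})$ are general smooth functions of $(x_t,\epsilon_t,i_t,\theta)$. Besides tail bounds, we require that near ties between actions be rare at some polynomial rate. We prove this last condition for additive autoregressive shocks with Gaussian, logistic or extreme value innovations, for any number of actions, any discount factor and any stable autoregressive matrix.

Our main result is that *outside a parameter set $E$ of Hausdorff dimension at most $K-1$, the value function and the likelihood have Taylor expansions of every order*. Consequently, at every identified interior $\theta^*\notin E$ with nonsingular information $\mathcal I$, the estimator based on $L$ individuals is efficient and satisfies

$$(1)\qquad \sqrt L\,(\hat\theta_L-\theta^*)\xrightarrow{D}N(0,\mathcal I^{-1}).$$

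The bound $K-1$ is attained with Gaussian AR(1) shocks. The same example shows that a continuous observed state cannot be allowed in general. As in Rust's theorems, the length of the panel is fixed, and identification and nonsingularity are assumed.

The closest earlier result is that of Norets (2010). He allows serial correlation and proves differentiability of the expected value function in $\theta$ when some state variables do not affect the transition probabilities. He also shows that his implicit function argument needs such variables. Connault (2014) treats finite hidden states, including long time series, and Chen, Kasahara and Shimotsu (2026) treat finitely many unobserved types. Van der Laan, Bibaut and Kallus (2025) develop semiparametric inference for the logit model. These papers all retain a transitory shock that smooths the choice probabilities. Blevins (2016) and Reich (2018) give methods for computing likelihoods with continuous persistent unobservables, and Rawat and Rust (2026) survey the field. We know of no general theorem that derives differentiability of the likelihood, or (1), when all of the shocks may be persistent.

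Our proof replaces the implicit function theorem by an iteration. A step of policy iteration, which is Newton's method (Puterman and Brumelle (1979)), improves an error $\delta$ to $\delta^{1+\alpha}$. We perform each step on piecewise polynomial approximations and show that it multiplies a measure of their complexity in $\theta$ by an arbitrarily small power of $1/\delta$. Combining Taylor polynomials with semialgebraic geometry is an idea of Yomdin (see Yomdin and Comte (2004)). Absorbing losses by rapid convergence while discarding parameters comes from KAM theory (see Pöschel (1982)).

Section 2 solves the control problem and verifies our assumptions for autoregressive shocks. Section 3 derives the likelihood, including the case of a stationary initial state. Section 4 proves the main result. Section 5 proves (1) and gives the counterexamples.

## 2. Solution of the Control Problem with Persistent Unobservables

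We use the following notation.

| Symbol | Meaning |
|---|---|
| $s=(x,\epsilon)\in S=X\times\mathbb R^d$ | State. The set $X$ is finite, and $ds$ is counting measure times Lebesgue measure. |
| $C(x)$ | Finite, nonempty, ordered choice set. We put $\Gamma=\{(s,i):i\in C(x)\}$. |
| $\theta\in U$ | Parameter, with $U\subset\mathbb R^K$ open. |
| $\beta_\theta\in[0,1)$, $u_\theta(s,i)$ | Discount factor and utility. |
| $p_\theta(s'\mid s,i)$, $q_\theta(s)$ | Transition density and, when one is specified, initial density. |

**(B1)** The functions $\beta,u,p,q$ are $C^\infty$ in $(\theta,\epsilon,\epsilon')$. The set $U$ is covered by open sets on each of which the following holds, for some norm on $\mathbb R^d$, some $\gamma\in(0,1]$ and some $\kappa>0$. With $w(s)=\exp(|\epsilon|^\gamma)$, every partial derivative $\partial$ of order zero or more satisfies

$$|\partial u_\theta(s,i)|\le c_\partial w(s),\qquad |\partial p_\theta(s'|s,i)|\le c_\partial\frac{w(s)}{w(s')^{1+\kappa}},\qquad |\partial q_\theta(s')|\le \frac{c_\partial}{w(s')^{1+\kappa}}.$$

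The assertions of sections 2 to 4 are local, and bounds on Hausdorff dimension pass to countable unions. We therefore let $\theta$ range over a closed cube inside one of these open sets, rescaled to be $[0,1]^K$. We write $\lesssim$ for inequality up to a constant that is independent of $\theta$, the state and the decision rule. Every negative power of $w$ is integrable, and $w$ varies by a bounded factor on unit cubes. Let $\nu$ be the finite measure $w(s)^{-\kappa}ds$.

Let $B$ be the Banach space of Borel functions on $\Gamma$ with finite weighted norm $\|g\|=\sup|g|/w$, as in Lippman (1975). Let $B^m$ consist of the functions that are $C^m$ in $\epsilon$ and have $\|g\|_m=\max_{|a|\le m}\|\partial_\epsilon^ag\|<\infty$. A *decision rule* is a Borel map $f$ with $f(s)\in C(x)$. For an observation $o=(y,j)$, $j\in C(y)$, define

$$(2)\qquad M^o_{\theta,f}\,g(s,i)=\int 1\{f(y,\eta)=j\}\,g(y,\eta,j)\,p_\theta(y,\eta|s,i)\,d\eta,\qquad M_{\theta,f}=\sum_oM^o_{\theta,f}.$$

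Bellman's equation for the choice-specific value $v_\theta=u_\theta+\beta_\theta EV_\theta$ is

$$(3)\qquad v_\theta(s,i)=u_\theta(s,i)+\beta_\theta\int V_\theta(s')p_\theta(s'|s,i)\,ds',\qquad V_\theta(s)=\max_jv_\theta(s,j).$$

**Lemma 1** Under (B1) the following hold for each $m\ge0$.

A. $\|M^o_{\theta,f}g\|_m\lesssim\int|g(s,f(s))|\,w^{-1}d\nu$. As operators from $B$ to $B^m$,
$$\|M^o_{\theta,f}-M^o_{\theta',f'}\|\lesssim|\theta-\theta'|+\nu\{f\ne f'\}.$$

B. The inverses $(I-\beta_\theta M_{\theta,f})^{-1}$ are uniformly bounded on $B$. The value of following $f$ after the first action is $v^f_\theta=(I-\beta_\theta M_{\theta,f})^{-1}u_\theta$.

C. Equation (3) has a unique solution in $B$, and the rule $f_\theta$ that selects the first maximizer of $v_\theta(s,\cdot)$ is optimal. Moreover $\|v_\theta\|_m\lesssim1$ and $\|v_\theta-v_{\theta'}\|\lesssim|\theta-\theta'|$.

**Proof** Part A follows from (B1) by differentiating under the integral. By Jensen's inequality,

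$$(4)\qquad \int w(s')p_\theta(s'|s,i)\,ds'\le\Big(\int w^{1+\kappa/2}p_\theta\,ds'\Big)^{2/(2+\kappa)}\lesssim w(s)^{2/(2+\kappa)}.$$

The left side is thus at most $w(s)/2$ plus a constant. Hence $E[w(s_t)|s_0,i_0]\lesssim w(s_0)$ under every strategy, uniformly in $t$. The Neumann series gives B.

The same bound shows that the $t$-th power of the Bellman operator has Lipschitz constant $\lesssim\beta_\theta^t$, so the operator has a unique fixed point. Iterating (3) shows that $v_\theta$ dominates the value of every strategy and equals $v_\theta^{f_\theta}$. The identity $v_\theta=u_\theta+\beta_\theta M_{\theta,f_\theta}v_\theta$ bounds $\|v_\theta\|_m$. By A, B and the resolvent identity, the functions $v^f_\theta$ are uniformly Lipschitz in $\theta$, and so is their pointwise supremum $v_\theta$. Q.E.D.

Let $\Delta_\theta(s)$ be the difference between the two largest of the values $v_\theta(s,j)$. It is zero at a tie, and we set it to $\infty$ if there is only one action.

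**(B2)** On each open set of (B1) there are $c,\alpha_0>0$ with $\nu\{\Delta_\theta\le\delta\}\le c\,\delta^{\alpha_0}$ for all $\delta>0$.

This is a margin condition of the kind used in reinforcement learning. It holds with $\alpha_0=1$ if $\epsilon$ contains, for each action, an additive shock that has no other role in the model. The next lemma is a weighted version of the known fact that a margin accelerates policy improvement (Farahmand (2011); Hu, Kallus and Uehara (2021)).

**Lemma 2** Assume (B1) and (B2), and let $\alpha=\min\{1,\alpha_0/2,\kappa/4\}$ and $0<\delta\le1$. Suppose that $r(s)=V_\theta(s)-v_\theta(s,f(s))$ is at most $\delta w(s)$ outside a set of $\nu$-measure at most $\delta^2$. Then

$$(5)\qquad \nu\{f\ne f_\theta\}\lesssim\delta^\alpha,\qquad\|v_\theta^f-v_\theta\|\lesssim\delta^{1+\alpha}.$$

**Proof** Off the excluded set, $f\neq f_\theta$ implies $\Delta_\theta\le\delta w$. The first bound follows from
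$$\nu\{\Delta_\theta\le\delta w\}\le\nu\{\Delta_\theta\le\delta^{1/2}\}+\nu\{w>\delta^{-1/2}\}\lesssim\delta^{\alpha_0/2}+\delta^{\kappa/4}.$$
Equation (3) gives $(I-\beta_\theta M_{\theta,f})(v_\theta-v^f_\theta)=\beta_\theta\int r(s')p_\theta(s'|\cdot)\,ds'$. Now $r\lesssim w$ everywhere, and $r=0$ where $f=f_\theta$. Therefore $\|v_\theta-v_\theta^f\|\lesssim\int rw^{-1}d\nu\lesssim\delta\cdot\delta^\alpha+\delta^2$. Q.E.D.

Since (B2) concerns the solution of the model, we give conditions on the primitives that imply it. Let $C(x)=\{1,\dots,N\}$ with $N\le d$, and let

$$(6)\qquad u_\theta(x,\epsilon,i)=\bar u_\theta(x,i)+\epsilon(i),\qquad p_\theta(y,\eta|x,\epsilon,i)=\psi_\theta(y,\eta-A_\theta\epsilon\,|\,x,\epsilon,i).$$

Thus $\epsilon_{t+1}=A_\theta\epsilon_t+\zeta_{t+1}$, and the joint density $\psi_\theta$ of $(x_{t+1},\zeta_{t+1})$ may depend on the whole current state and on the action.

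**Theorem 1** In model (6), let $\beta,\bar u,A,\psi,q$ be $C^\infty$, and let $A_\theta$ have spectral radius less than one. Suppose that, locally uniformly in $\theta$ and for some $\gamma',c>0$:

(i) each partial derivative of $\psi_\theta(y,\zeta|x,\epsilon,i)$ is bounded by a polynomial in $|\epsilon|$ times $\exp(-|\zeta|^{\gamma'})$, and each partial derivative of $q_\theta(y,\zeta)$ by a constant times $\exp(-|\zeta|^{\gamma'})$;

(ii) $|\partial^a_{\zeta,\epsilon}\psi_\theta|\le c^{|a|+1}|a|!\exp(-|\zeta|^{\gamma'})$ for every multi-index $a$.

Then (B1) and (B2) hold.

**Proof** Near a given parameter, choose a norm in which $|A_\theta\epsilon|\le\rho|\epsilon|$ with $\rho<1$. Take $0<\gamma<\min\{\gamma',1\}$, and $\kappa>0$ with $(1+\kappa)\rho^\gamma<1$. Each derivative of $p_\theta$ is bounded by a polynomial in $|\epsilon|$ times $\exp(-(1+\kappa)|\eta-A_\theta\epsilon|^\gamma)$. Since $|\eta-A_\theta\epsilon|^\gamma\ge|\eta|^\gamma-\rho^\gamma|\epsilon|^\gamma$, the bound on $p$ in (B1) follows. The bounds on $u$ and $q$ are immediate.

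For (B2) we drop the subscript $\theta$. The function $W(\epsilon)=\sum_{t\ge0}\beta^t\max_{j\le N}(A^t\epsilon)(j)$ is Lipschitz. By (ii), $E|\epsilon_t-A^t\epsilon_0|\lesssim1$ under every strategy, so $V-W$ is bounded above. The strategy that maximizes $(A^t\epsilon_0)(j)$ at date $t$ shows that $V-W$ is also bounded below. Hence

$$(7)\qquad |V(y,\eta)-W(A\epsilon)|\lesssim1+|\eta-A\epsilon|.$$

Fix $x$, two actions $i\ne j$, and all coordinates of $\epsilon$ except $\epsilon(i)$. As a function of $e=\epsilon(i)-\epsilon(j)$, the difference $v(s,i)-v(s,j)$ is $D(e)=e+R(e)$, where for any constant $k$
$$R=\bar u(x,i)-\bar u(x,j)+\beta\int[V(s')-k]\,[p(s'|s,i)-p(s'|s,j)]\,ds'.$$
Differentiate $n$ times and then set $k=W(A\epsilon)$. By (ii) and (7), $|R^{(n)}|\le c_1^{n+1}n!$ on $\mathbb R$ for all $n\ge0$. The constant $c_1$ is independent of $\theta$ and of the fixed coordinates.

The class of all functions $R$ obeying these bounds is compact under locally uniform convergence of all derivatives. For each member, $D$ is analytic, and it is nonconstant because $R$ is bounded. By compactness there are $n_0$ and $c_2>0$ such that $\max_{1\le n\le n_0}|D^{(n)}(e)|\ge c_2$ for every member and every $|e|\le c_1+1$. Outside this interval $|D|>1$.

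Split the interval into a bounded number of subintervals, on each of which $|D^{(n)}|\ge c_2/2$ for a single $n\in\{1,\dots,n_0\}$. On such an interval the set $\{|D|\le\delta\}$ has length at most a constant depending on $n$ times $(\delta/c_2)^{1/n}$. This is the one-dimensional sublevel set estimate (Carbery, Christ and Wright (1999)). So $\{|D|\le\delta\}$ has length $\lesssim\delta^{1/n_0}$ for $\delta\le1$. The supremum of $w^{-\kappa}$ over $\epsilon(i)$ is integrable in the other coordinates. Fubini's theorem and a sum over $x,i,j$ now give (B2) with $\alpha_0=1/n_0$. Q.E.D.

By Cauchy's estimates, (ii) holds if $\psi_\theta$ extends holomorphically in $(\zeta,\epsilon)$ to a strip of fixed width with the same tail bound. Theorem 1 therefore covers nonsingular Gaussian innovations, and innovations with independent logistic or extreme value components. Their locations and scales may depend on $(y,x,i,\theta)$. The probabilities of $x_{t+1}$ may be free of $\epsilon_t$ or multinomial logit in $\epsilon_t$. No monotonicity of the decision rule is needed.

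## 3. Derivation of the Likelihood Function

For each individual we observe a history $H=(o_0,\dots,o_T)$, where $o_t=(x_t,i_t)$ and $i_t=f_\theta(s_t)$. Let $P_\theta(H)$ be its probability. The observed process is no longer Markov, so the law of $s_0$ matters. We allow two specifications.

**(B3)** Either (a) $s_0$ has density $q_\theta$, or (b) for every $\theta$ the optimally controlled chain $(s_t,i_t)$ has a unique invariant probability $\Omega_\theta$ and starts from it.

In case (a), adjoin to $X$ an artificial state that is never entered, has one action and zero utility, and has transition density $q_\theta$. This preserves (B1) and (B2). Let $\phi\in B^*$ be evaluation at a point of $\Gamma$ over that state. In case (b), let $\phi$ be evaluation at any fixed point of $\Gamma$.

For a tuple $Y=(Y^o)$ of operators, put $G(Y)=I$ in case (a). In case (b), put $G(Y)g=g-\sum_oY^og+\phi(g)1$. Wherever the inverses exist, define

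$$(8)\qquad \mathcal V(\theta,Y)=\Big(I-\beta_\theta\sum_oY^o\Big)^{-1}u_\theta,\qquad \mathcal L_H(Y)=\phi\big(G(Y)^{-1}Y^{o_0}\cdots Y^{o_T}1\big).$$

Write $Y_{\theta,f}=(M^o_{\theta,f})_o$ and $Y_\theta=Y_{\theta,f_\theta}$. Then $v^f_\theta=\mathcal V(\theta,Y_{\theta,f})$.

**Lemma 3** Under (B1)–(B3), $P_\theta(H)=\mathcal L_H(Y_\theta)$, and this is continuous in $\theta$. For each $m\geq 1$ there is $c_0>0$ with the following property. Regard $Y$ as a tuple of operators on $B^m$. On the set $\{(\theta,Y):\|Y-Y_\theta\|\le c_0\}$, the maps (8) are smooth and their derivatives of each order are bounded.

**Proof** By Lemma 1C, Lemma 2 applies to $f=f_{\theta'}$ with $\delta$ a multiple of $|\theta-\theta'|$ when this is small. Lemma 1A then shows that $Y_\theta$ is continuous in operator norm. By the Markov property, $M^{o_0}_{\theta,f_\theta}\cdots M^{o_T}_{\theta,f_\theta}1$ is the probability of $H$ given the state and action at date $-1$. This proves the formula in case (a).

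In case (b) write $M=M_{\theta,f_\theta}$. The image under $M$ of the unit ball of $B$ is bounded in $B^1$, and by (4) it is uniformly $o(w)$ at infinity. So $M$ is compact by the Arzelà–Ascoli theorem.

By Lemma 1A, a functional fixed by $M^*$ is a finite signed invariant measure. Its positive and negative parts are invariant, so it is a multiple of $\Omega_\theta$. Since $M1=1$, the Fredholm alternative shows that $\ker(I-M)$ and $\ker(I-M^*)$ are spanned by $1$ and $\Omega_\theta$ respectively.

Now $\Omega_\theta G(Y_\theta)=\phi$. If $G(Y_\theta)g=0$, then $\phi(g)=0$ and $g=Mg$, so $g=0$. Thus $G(Y_\theta)$ is invertible, again by the Fredholm alternative, and $\Omega_\theta=\phi\,G(Y_\theta)^{-1}$. This proves the formula. By continuity, the inverse is bounded uniformly in $\theta$.

At $Y=Y_\theta$, each inverse in (8) has the form $(I-Z)^{-1}=I+Z(I-Z)^{-1}$, with $Z:B\to B^m$ uniformly bounded. Both inverses are therefore uniformly bounded on $B^m$, and Neumann series extend the bound to $\|Y-Y_\theta\|\le c_0$. By (B1), $\theta\mapsto u_\theta$ is smooth into $B^m$. The derivatives of (8) are finite sums of products of these bounded factors. Q.E.D.

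Given independent histories $H_1,\dots,H_L$ and a compact set $\Theta\subset U$, the estimator $\hat\theta_L$ is any measurable maximizer of $\sum_\ell\log P_\theta(H_\ell)$ over $\Theta$. One exists by Lemma 3.

## 4. Differentiability of the Value Function and the Likelihood

A map $F$ into a Banach space has an *expansion of order $n$* at $\theta^*$ if there is a polynomial $\pi$ of degree at most $n$ with
$$\|F(\theta^*+t)-\pi(t)\|=O(|t|^{n+1}).$$
An expansion of order one implies Fréchet differentiability at $\theta^*$. We obtain expansions from polynomial approximations on cubes, so we need a way to say that few of the cubes are small.

Fix an integer $m\ge1$ and a number $b\in(K-1,K)$. Constants may now depend on both, and on the history $H$ where one appears. Let $r(Q)$ be the side of a half-open dyadic cube $Q$. A *partition* of $Q$ is a countable family $\mathcal P$ of disjoint dyadic subcubes that covers $Q$ up to a set of Hausdorff dimension at most $K-1$. Put

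$$\operatorname{cost}(\mathcal P)=\sum_{Q'\in\mathcal P}\big(r(Q')/r(Q)\big)^b.$$

We use three elementary properties.

1. Finitely many partitions have a common refinement whose cost is at most the sum of their costs. Indeed, at each point covered by all of them, take the smallest of the cubes containing it.
2. Partitioning every cube of $\mathcal P$ at cost at most $c$ multiplies the cost by at most $c$.
3. Uniform subdivision in the ratio $h=2^{-n}$ costs $h^{b-K}\le h^{-1}$.

The word *definable* refers to the structure $\mathbb R_{\mathrm{an,exp}}$, which is o-minimal (van den Dries and Miller (1994)). We need the following theorem of Comte, Lion and Rolin (2000); see also Cluckers and Miller (2011, Theorem 1.3).

*If $F(a,\eta)$ is semialgebraic and is integrable in $\eta$ for every $a$, then $a\mapsto\int F(a,\eta)\,d\eta$ is a finite sum of products of globally subanalytic functions and logarithms of positive globally subanalytic functions. In particular it is definable.*

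The next lemma is proved in the Appendix.

**Lemma 4** Let $\{F_\lambda\}$ be a uniformly bounded definable family of real functions on $(0,1)^K$. There is a constant $c$, independent of $\lambda$, with the following property. For each $\lambda$ there is a partition of $[0,1)^K$ of cost at most $c$, on each cube $Q$ of which $F_\lambda$ is $C^m$ and $|\partial^aF_\lambda|\le c\,r(Q)^{-|a|}$ for $|a|\le m$.

Say that $\mathcal P$ *approximates $F$ within $\delta$* if, on each cube of $\mathcal P$, $F$ is uniformly within $\delta$ of some polynomial in $\theta$ of degree less than $m$. For $F=v$ we use coefficients in $B$ and the norm of $B$.

**Lemma 5** Assume (B1)–(B3). There are constants $c$ and $c_H$ such that the following holds for all sufficiently small $\delta$ and every partition $\mathcal P$ of $[0,1)^K$. If $\mathcal P$ approximates $v$ within $\delta$, then it has a refinement $\mathcal P'$ which approximates $v$ within $c\,\delta^{1+\alpha}$, approximates each $P_\theta(H)$ within $c_H\delta^\alpha$, and satisfies

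$$(9)\qquad \operatorname{cost}(\mathcal P')\le c\,\delta^{-(2d+3)/m}\operatorname{cost}(\mathcal P).$$

**Proof** No constant below depends on $\delta$ or $\mathcal P$.

*Step 1: a grid in the state space.* Let $h=2^{-n}$ satisfy $\delta^{2/m}/2<h\le\delta^{2/m}$. Choose an integer $R\lesssim(\log1/\delta)^{1/\gamma}$ so that the complement of $X\times[-R,R)^d$ has $\nu$-measure at most $\delta^2$. Divide $X\times[-R,R)^d$ into cubical cells $J$ of side $h$. Their number is $\lesssim(R/h)^d\lesssim\delta^{-(2d+1)/m}$.

Inside each cell place a product grid of $m^d$ nodes $z$, in fixed relative positions. Let $\ell_z$ be the Lagrange basis polynomials and $\Pi$ the cellwise interpolation operator. This operator reproduces polynomials of degree less than $m$, so by Taylor's theorem

$$(10)\qquad \sup_J|\Pi g|\lesssim\sup_J|g|,\qquad\sup_J|\Pi g-g|\lesssim h^m\max_{|a|=m}\sup_J|\partial^ag|.$$

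*Step 2: an improved decision rule.* Fix $Q\in\mathcal P$ and let $\pi_Q(\theta)$ be its polynomial. For $\theta\in Q$, let $f^\theta(s)$ be the first maximizer of $(\Pi\pi_Q(\theta))(s,\cdot)$ on the cells, and the first action elsewhere. By (10) and Lemma 1C, on the cells
$$|\Pi\pi_Q(\theta)-v_\theta|\le|\Pi(\pi_Q(\theta)-v_\theta)|+|\Pi v_\theta-v_\theta|\lesssim(\delta+h^m)w\lesssim\delta w.$$
This uses smoothness in $\epsilon$ of $v_\theta$ only, and not of $\pi_Q$. Lemma 2, applied with a constant multiple of $\delta$, and Lemma 1A give

$$(11)\qquad \|\mathcal V(\theta,Y_{\theta,f^\theta})-v_\theta\|\lesssim\delta^{1+\alpha},\qquad\|Y_{\theta,f^\theta}-Y_\theta\|\lesssim\delta^\alpha.$$

Here and below, operator norms are taken on $B^m$.

*Step 3: quadrature weights.* For a node $z$ of a cell $J$ and an action $j$, put
$$\omega_{z,j}(\theta)=h^{-d}\int_J1\{f^\theta(s)=j\}\,\ell_z(s)\,ds.$$
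Rescale $Q$ and $J$ to unit cubes. Then $\omega_{z,j}$ is the integral of one of $m^d$ fixed polynomials over a set defined by comparisons among a bounded number of polynomials in $(\theta,\epsilon)$, each of degree at most $(d+1)m$. Regard the coefficients of the latter polynomials as a parameter $\lambda$. By the integration theorem, all the rescaled weights belong to one bounded definable family. This family does not depend on $Q$, $J$ or $\delta$.

Apply Lemma 4 to each weight and take the common refinement. We obtain a partition of $Q$ of cost $\lesssim\delta^{-(2d+1)/m}$. On each of its cubes $Q'$, all the weights satisfy

$$(12)\qquad |\partial^a\omega_{z,j}|\lesssim r(Q')^{-|a|},\qquad|a|\le m.$$

*Step 4: approximate policy evaluation.* For $o=(y,j)$ define
$$\tilde Y^o_\theta\,g(s,i)=h^d\sum_{z\in\{y\}\times\mathbb R^d}\omega_{z,j}(\theta)\,g(z,j)\,p_\theta(z|s,i),$$
where the sum runs over nodes. This results from (2), with $f=f^\theta$, by discarding the region outside the cells and replacing $g(\cdot,j)p_\theta(\cdot|s,i)$ by its interpolant.

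For $|a|\le m$, the derivatives in $\epsilon'$ of order at most $m$ of $g(s',j)\,\partial^a_\epsilon p_\theta(s'|s,i)$ are $\lesssim\|g\|_m\,w(s)\,w(s')^{-\kappa}$. Also $h^d\sum_zw(z)^{-\kappa}\lesssim1$. Hence (10) and the choice of $R$ give

$$(13)\qquad \|\tilde Y_\theta-Y_{\theta,f^\theta}\|\lesssim h^m+\delta^2\lesssim\delta^2.$$

By (B1), (12) and Leibniz's rule, $\tilde Y_\theta$ is $C^m$ in $\theta$ on $Q'$, with

$$(14)\qquad \|\partial_\theta^a\tilde Y_\theta\|\lesssim r(Q')^{-|a|}\,h^d\sum_zw(z)^{-\kappa}\lesssim r(Q')^{-|a|},\qquad|a|\le m.$$

*Step 5: return to polynomials.* For small $\delta$, (11) and (13) place both $Y_{\theta,f^\theta}$ and $\tilde Y_\theta$ within $c_0$ of $Y_\theta$. Lemma 3 then gives
$$\|\mathcal V(\theta,\tilde Y_\theta)-v_\theta\|\lesssim\delta^{1+\alpha},\qquad|\mathcal L_H(\tilde Y_\theta)-P_\theta(H)|\lesssim\delta^\alpha.$$
By (14), Lemma 3 and the chain rule, the $m$-th derivatives in $\theta$ of $\mathcal V(\theta,\tilde Y_\theta)$ and $\mathcal L_H(\tilde Y_\theta)$ are $\lesssim r(Q')^{-m}$ on $Q'$.

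Subdivide every $Q'$ uniformly in the ratio $h$, and let $\mathcal P'$ consist of all the resulting cubes. On each of them, the Taylor polynomials of degree $m-1$ of these two functions have error $\lesssim h^m\le\delta^2$. The subdivision multiplies the cost by at most $2\delta^{-2/m}$, which gives (9). Q.E.D.

The gain $\alpha$ in Lemma 5 does not depend on $m$, while the exponent in (9) tends to zero as $m$ grows. This yields our main result.

**Theorem 2** Under (B1)–(B3) there is a set $E\subset U$ of Hausdorff dimension at most $K-1$, and hence of Lebesgue measure zero, such that the following hold at every $\theta^*\in U\setminus E$.

A. The map $\theta\mapsto v_\theta\in B$ has expansions of every order. So does $\theta\mapsto P_\theta(H)$, for every history $H$ of every length.

B. If $P_{\theta^*}(H)=0$, then $P_\theta(H)=O(|\theta-\theta^*|^3)$.

**Proof** Fix an order $n$ and a number $\tau\in(0,1/2)$. For A it suffices to obtain all the expansions of order $n$ outside a set of dimension at most $K-1+2\tau$. We may then let $\tau\to0$ and take a union over $n$.

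Put $b=K-1+\tau$ and $D=(2d+4)(1+2/\alpha)$. Choose $m>n+1$ so large that $\mu=(D+1)/(m\tau^2)$ satisfies

$$(15)\qquad \mu(n+1)(1+\alpha/2)\le\alpha/2.$$

*The iteration.* Let $\delta_{k+1}=\delta_k^{1+\alpha/2}$. Take $\delta_0<1$ small enough for Lemma 5, and such that its constant satisfies $c\le\min\{\delta_0^{-\alpha/2},\delta_0^{-1/m}\}$. Since $v$ is Lipschitz, some finite partition $\mathcal P_0$ approximates it within $\delta_0$. Lemma 5 successively gives partitions $\mathcal P_{k+1}$ which approximate $v$ within $\delta_{k+1}$ and $P_\theta(H)$ within $c_H\delta_k^\alpha$. Summing a geometric series in the exponent,

$$(16)\qquad \operatorname{cost}(\mathcal P_{k+1})\lesssim\prod_{j\le k}\delta_j^{-(2d+4)/m}\le\delta_k^{-D/m}.$$

*The discarded points.* We discard three sets. The first consists of the points left uncovered by some $\mathcal P_k$. It has dimension at most $K-1$.

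The second consists of the points that lie, for infinitely many $k$, in a cube of $\mathcal P_{k+1}$ of side less than $\delta_k^{\mu\tau}$. By (16), these cubes satisfy
$$\sum r(Q)^{K-1+2\tau}\le\delta_k^{\mu\tau^2}\operatorname{cost}(\mathcal P_{k+1})\lesssim\delta_k^{1/m}.$$
This is summable in $k$, so the set has dimension at most $K-1+2\tau$.

The third consists of the points having a coordinate within $r^{1/\tau}$ of $r\mathbb Z$ for infinitely many $r=2^{-l}$. For a given $r$, such points are covered by $\lesssim r^{-1-(K-1)/\tau}$ cubes of side $r^{1/\tau}$. The $(K-1+2\tau)$-th powers of these sides sum to $\lesssim r$. This set too has dimension at most $K-1+2\tau$.

*The expansion.* Let $\theta^*$ be a remaining point, and allow constants to depend on it. Its distance to the boundary of any dyadic cube $Q$ containing it is at least $c_*r(Q)^{1/\tau}$, for some $c_*\in(0,1]$. For large $k$, its cube in $\mathcal P_{k+1}$ therefore contains the open ball of radius $r_k=c_*\delta_k^\mu$ about $\theta^*$.

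Let $F$ be any of the maps in A. By (15), for large $k$ there are polynomials $\pi_k(t)=\sum_{|a|<m}c_{k,a}t^a$ with
$$\|F(\theta^*+t)-\pi_k(t)\|\lesssim\delta_k^\alpha\lesssim\delta_k^{\alpha/2}\,r_{k+1}^{n+1}\qquad(|t|<r_k).$$
The coefficients of a polynomial of bounded degree are fixed linear combinations of its values at finitely many points of the open unit ball. Applying this to $\pi_{k+1}-\pi_k$, rescaled by $r_{k+1}$, gives
$$\|c_{k+1,a}-c_{k,a}\|\lesssim\delta_k^{\alpha/2}\,r_{k+1}^{n+1-|a|}.$$
The series $\sum_k\delta_k^{\alpha/2}$ converges. So for $|a|\le n$ the coefficients have limits $c_a$, with $\|c_{k,a}-c_a\|\lesssim r_{k+1}^{n+1-|a|}$. For $|a|\ge n+1$ we get $\|c_{k,a}\|\lesssim r_k^{n+1-|a|}$.

Given a small $t\ne0$, choose $k$ with $r_{k+1}\le|t|<r_k$. Then
$$\Big\|F(\theta^*+t)-\sum_{|a|\le n}c_at^a\Big\|\lesssim r_{k+1}^{n+1}+\sum_{l\le n}r_{k+1}^{n+1-l}|t|^l+\sum_{n<l<m}r_k^{n+1-l}|t|^l\lesssim|t|^{n+1}.$$
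At $t=0$ the left side vanishes, because $\pi_k(0)\to F(\theta^*)$. This proves A.

For B, fix $H$. At a point where A holds and $P_\theta(H)=0$, the linear term of the expansion vanishes and the quadratic term is positive semidefinite. Let $Z$ be the set of such points at which the quadratic term is not zero.

For $\theta\in Z$ there are a nonzero rational vector $e$ and a rational $a\in(0,1)$ with the following property: $P_{\theta+t}(H)>0$ whenever $0<|t|<a$ and $t$ makes an angle less than $a$ with the line $\mathbb Re$. No such point $\theta+t$ lies in $Z$. Divide $Z$ into countably many pieces, each with a common pair $(e,a)$ and diameter less than $a$. On each piece, orthogonal projection along $e$ has a Lipschitz inverse. Thus $Z$ has dimension at most $K-1$. Adding these sets to $E$ for the countably many histories proves B. Q.E.D.

## 5. Asymptotic Distribution of the Estimator

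Fix $T$ and let $L\to\infty$. Write $P^*=P_{\theta^*}$ for the true law and $\mathcal H$ for its finite support. When $\theta^*\notin E$, Theorem 2 shows that the scores and the information matrix
$$\sigma_H=\frac{\nabla P_{\theta^*}(H)}{P^*(H)},\qquad\mathcal I=\sum_{H\in\mathcal H}P^*(H)\,\sigma_H\sigma_H'$$
exist. Our last assumption corresponds to Rust's (A22), (A24) and (A30). Part B of Theorem 2 makes his support condition (A31) unnecessary.

**(B4)** The point $\theta^*$ is interior to the compact set $\Theta$, no other $\theta\in\Theta$ has $P_\theta=P^*$, and $\mathcal I$ is nonsingular.

**Theorem 3** Assume (B1)–(B3), and let $\theta^*\notin E$ satisfy (B4). Then $\hat\theta_L\to\theta^*$ almost surely, and

$$(17)\qquad \sqrt L(\hat\theta_L-\theta^*)=\mathcal I^{-1}L^{-1/2}\sum_{\ell=1}^L\sigma_{H_\ell}+o_p(1)\xrightarrow{D}\xi\sim N(0,\mathcal I^{-1}).$$

The estimator is regular and asymptotically efficient. The likelihood ratio statistic for $\theta=\theta^*$ converges in law to $\chi^2_K$. Finally, $\sqrt L(v_{\hat\theta_L}-v_{\theta^*})$ converges in law in $B$ to $(\partial v_{\theta^*}/\partial\theta)\,\xi$.

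**Proof** We follow Birch (1964), whose argument needs differentiability at the true value only. Let $\hat P$ be the empirical distribution, which is almost surely carried by $\mathcal H$. The estimator maximizes
$$\Lambda_L(\theta)=\sum_{H\in\mathcal H}\hat P(H)\log\big(P_\theta(H)/P^*(H)\big),$$
so $\Lambda_L(\hat\theta_L)\ge0$. Almost surely $\hat P\to P^*$. By Lemma 3, every limit point $\theta'$ of $\hat\theta_L$ then satisfies $\sum_{\mathcal H}P^*\log(P_{\theta'}/P^*)\ge0$. This forces $P_{\theta'}=P^*$, and hence $\theta'=\theta^*$.

For $H\in\mathcal H$ put $z_H=P_{\theta^*+t}(H)/P^*(H)-1$. Theorem 2 gives
$$z_H=\sigma_H't+O(|t|^2),\qquad\sum_{H\in\mathcal H}P^*(H)z_H=-\sum_{H\notin\mathcal H}P_{\theta^*+t}(H)=O(|t|^3).$$
In particular the score has mean zero. Let $\bar\sigma$ be its sample mean. Expanding $\log(1+z_H)$ yields

$$(18)\qquad \Lambda_L(\theta^*+t)=\bar\sigma't-\tfrac12t'\mathcal It+O\big(|t|^2(|t|+|\hat P-P^*|)\big).$$

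Let $\hat t=\hat\theta_L-\theta^*$ and $\tilde t=\mathcal I^{-1}\bar\sigma$. Consistency, (18) and $\Lambda_L(\hat\theta_L)\ge0$ give $\hat t=O_p(L^{-1/2})$. Comparing (18) at $\hat t$ and at $\tilde t$ gives $(\hat t-\tilde t)'\mathcal I(\hat t-\tilde t)=o_p(1/L)$. This proves (17), and also $2L\Lambda_L(\hat\theta_L)=L\bar\sigma'\mathcal I^{-1}\bar\sigma+o_p(1)$.

By both parts of Theorem 2, every $\sqrt{P_\theta(H)}$ is differentiable at $\theta^*$, so the model is differentiable in quadratic mean. In such a model, the linear representation in (17) characterizes best regular estimators (van der Vaart (1998), Lemma 8.14). The last assertion follows from the expansion of $v_\theta$. Q.E.D.

The proof applies unchanged if only a fixed function of $H$ is recorded, since finite sums of the $P_\theta(H)$ inherit Theorem 2. Finite hidden states and permanent types may therefore be included in $x$. The theorem does not assert differentiability at $\hat\theta_L$ itself, but likelihood ratio confidence regions require no derivatives.

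We close by showing that the exceptional set and the two principal hypotheses cannot be dropped.

**Theorem 4** Let $\beta,\rho\in(0,1)$ satisfy $\beta\rho>1/2$.

A. For every $K$ there is a model satisfying Theorem 1, with two actions, discount factor $\beta$ and Gaussian AR(1) shocks with coefficient $\rho$, whose likelihood is not differentiable at any point of a certain hyperplane. For $T=0$ the parameter is identified, and $\mathcal I$ exists and is nonsingular off finitely many hyperplanes. For $\theta^*$ on the first hyperplane, $\sqrt L(\hat\theta_L-\theta^*)$ has no nondegenerate normal limit.

B. If a continuous observed covariate is added to this model, the information can be infinite on an open set of parameters.

C. If (B2) is weakened to $\nu\{\Delta_\theta=0\}=0$, there is a model satisfying (B1) and (B3) whose likelihood is nowhere differentiable.

**Proof** For A, let $X=\{1,\dots,K,y_1,y_2\}$, with $x_0$ uniform on $\{1,\dots,K\}$. Let $\epsilon_{t+1}=\rho\epsilon_t+\zeta_{t+1}$, where $\epsilon_0,\zeta_1,\zeta_2,\dots$ are standard normal vectors in $\mathbb R^2$, independent of one another and of $x_0$. In state $k\le K$, put $\bar u(k,1)=\theta_k$ and $\bar u(k,2)=0$, and let action $i$ lead to the absorbing state $y_i$. In $y_i$, action $i$ has $\bar u=-R$ for a constant $R>0$, and the other action has $\bar u=0$.

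Put $e_t=\epsilon_t(1)-\epsilon_t(2)$, and let $\chi(e)$ be the point of $[-R,R]$ nearest to $e$. Since $\max(e-R,0)-\max(e,-R)=-\chi(e)$, the advantage of action 1 in state $k$ is $\theta_k+D(e_0)$, where
$$D(e)=e-\sum_{t\ge1}\beta^tE[\chi(e_t)|e_0=e],\qquad D'(e)=1-\sum_{t\ge1}(\beta\rho)^t\Pr(|e_t|<R\,|\,e_0=e).$$
As $R\to\infty$, $D'(0)\to(1-2\beta\rho)/(1-\beta\rho)<0$. Fix $R$ with $D'(0)<0$. The function $D$ is analytic and $D'\to1$ at $\pm\infty$. It therefore has finitely many critical points, one of which is a local maximum $e^\circ<0$.

The choice probability $F(a)=\Pr\{a+D(e_0)>0\}$ is continuous and strictly increasing. Except at finitely many points it is smooth with positive derivative. This gives identification and the assertion about $\mathcal I$.

Put $a^\circ=-D(e^\circ)$. Near $e^\circ$ we have $0\le D(e^\circ)-D(e)\lesssim(e-e^\circ)^2$. So for some $c>0$ and all small $t>0$,

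$$(19)\qquad F(a^\circ+t)-F(a^\circ)\ge c\sqrt t.$$

Differentiability thus fails on the hyperplane $\theta_1=a^\circ$.

Let $\theta^*$ be an interior point of $\Theta$ on this hyperplane. With probability tending to one, $F(\hat\theta_{L,1})$ equals the sample frequency of action 1 in state 1. That frequency is $F(a^\circ)+O_p(L^{-1/2})$, and it exceeds $F(a^\circ)$ with probability tending to $1/2$. On that event (19) gives $\hat\theta_{L,1}-a^\circ=O_p(1/L)$. Any limit law of $\sqrt L(\hat\theta_{L,1}-a^\circ)$ therefore has mass at least $1/2$ at zero.

For B, take $K=1$ and $T=0$, and replace $\theta$ by $\theta+z$, where $z$ is observed, independent of the shocks and uniform on $[-1,1]$. The information is at least $2\int_{-1}^1F'(\theta+z)^2dz$. If $F'$ were square integrable near $a^\circ$, the Cauchy–Schwarz inequality would make the left side of (19) $o(\sqrt t)$. So the information is infinite whenever $|\theta-a^\circ|<1$.

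For C, let $K=d=1$, let the shocks be independent standard normal, and let $X$ be a single point. Take a continuous, nowhere differentiable function $g$. Every open subset of $\mathbb R^2$ is the positivity set of a nonnegative $C^\infty$ function whose derivatives of each order are bounded: sum bump functions with rapidly decreasing coefficients. Let $u_\theta(\epsilon,1)$ and $u_\theta(\epsilon,2)$ be such functions for $\{\epsilon<g(\theta)\}$ and $\{\epsilon>g(\theta)\}$. A tie occurs only at $\epsilon=g(\theta)$. Action 1 has probability $\Phi(g(\theta))$, where $\Phi$ is the normal distribution function, and this is nowhere differentiable. Q.E.D.

## Appendix. Derivatives of Definable Functions

Here we prove Lemma 4. It combines a covering bound of the type found in Yomdin and Comte (2004) with a derivative bound of the type found in Kurdyka and Pawłucki (2014). We give the argument because uniformity in $\lambda$ is essential.

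We use two standard properties of o-minimal structures (van den Dries and Miller (1996), section 4). First, given finitely many definable sets and functions and an integer $n$, there is a finite decomposition into $C^n$ cells, compatible with the sets, on each cell of which the functions are $C^n$. Second, the number of connected components is bounded over any definable family of sets.

Let $O_\lambda$ be the set of points of $(0,1)^K$ near which $F_\lambda$ is $C^{m+1}$ and each of its partial derivatives of order at most $m+1$ has constant sign (positive, negative or zero). Put $Z_\lambda=[0,1]^K\setminus O_\lambda$. These compact sets form a definable family, contain the boundary of the unit cube, and have dimension at most $K-1$ by cell decomposition. Their intersections with affine subspaces have a uniformly bounded number of components. No constant below depends on $\lambda$.

*Covering $Z_\lambda$.* Take a grid of mesh $r\le1$, translated so that no vertex lies in the null set $Z_\lambda$. For each closed grid cube meeting $Z_\lambda$, choose a face of least dimension $j\ge1$ that meets it; this may be the cube itself. The relative boundary of that face misses $Z_\lambda$. So the face contains a whole component of the intersection of $Z_\lambda$ with the affine span of the face.

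There are $\lesssim r^{j-K}$ such spans of dimension $j$, and each face belongs to at most $2^K$ cubes. Hence $Z_\lambda$ meets $\lesssim r^{1-K}$ cubes. Its $6r$-neighborhood in the maximum norm therefore has volume $\lesssim r$.

*The partition.* Take the maximal dyadic cubes $Q$ whose closed concentric triple $3Q$ lies in $O_\lambda$. They are disjoint and cover $O_\lambda$. If $Q$ has side $r$, the triple of its parent meets $Z_\lambda$, so $Q$ lies in the $6r$-neighborhood of $Z_\lambda$. There are thus $\lesssim r^{1-K}$ cubes of side $r$. Since $b>K-1$, the cost is $\lesssim\sum_{l\ge0}2^{-l(b-K+1)}<\infty$.

*The derivatives.* Fix one of these cubes $Q$, of side $r$. For $0\le n\le m$, let $Q_n$ be the closed concentric cube of side $(3-2n/m)r$. Let $g=\partial^aF_\lambda$ with $|a|=n<m$. On the connected set $3Q$ the derivative $\partial_k^2g$ has constant sign, so $\partial_kg$ is monotone along lines parallel to the $k$-th axis.

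At a point of $Q_{n+1}$, $\partial_kg$ therefore lies between the backward and forward difference quotients of $g$ with step $r/m$. Consequently
$$\sup_{Q_{n+1}}|\partial_kg|\le\frac{2m}{r}\sup_{Q_n}|g|.$$
By induction, $|\partial^aF_\lambda|\le(2m/r)^{|a|}\sup|F_\lambda|$ on $Q$ for all $|a|\le m$. Q.E.D.
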